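\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Mbar}{\overline{\mathcal{M}}}

\title{An Elementary Proof of the Error Bound for\\ Network Estimation from Point Process Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that we count events at each node of a network and wish to learn which nodes excite or inhibit which others. Mark, Raskutti and Willett modeled such counts by a saturated self-exciting point process and bounded the error of the maximum likelihood estimator under any decomposable regularizer. This paper gives a short proof of their main theorem from first principles. The probabilistic part consists of computing the mean of one positive random variable and applying Markov's inequality once. The proof (1) invokes no martingale concentration theorem and discards no observations; (2) removes the conditioning lag from the error bound; and (3) covers any number of basis functions with the original sample size and failure probability.
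\end{abstract}

\section{Introduction}

Neurons spike, users post messages, and crimes are reported in city districts. In each case we record when and where events occur, while the network that links them stays hidden. A self-exciting point process (SEPP) encodes this network in a matrix $A^\ast$, through which past events determine current event rates.

Let $M$ be the number of nodes and $T$ the number of time periods. When $M$ is large, $A^\ast$ is estimated by penalized likelihood, and we want to know how large $T$ must be for the estimate to be accurate. Mark, Raskutti and Willett \cite[Theorem 3.1]{MRW} answered this question for Poisson SEPPs in which large counts are clipped. Their key assumption is that the covariates have a well-conditioned second moment matrix, given the history $p$ steps earlier.

The difficulty is to pass from this conditional statement to the observed Gram matrix, whose summands are dependent. We do so with a sum of products, each of which has mean exactly one. The rest of the argument is a first-order optimality condition and a dimension count.

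\subsection{Relationship to Prior Work}

The closest work is the proof in \cite[Appendix A.1]{MRW}, which is the only earlier proof of the theorem that we know. It combines the framework of Negahban et al.\ \cite{NRWY} with ideas of Hall et al.\ \cite{HRW}. It lower bounds a Bregman divergence, keeps only every $p$th observation, and controls a supremum over a cone by the Azuma--Hoeffding inequality and a union bound. As written, it gives a factor $p^2$ in the error bound where the theorem states $p$. Its union bound also counts only $M^2$ matrix entries, which corresponds to a single basis function. Later analyses of related models use martingale concentration \cite{ZRWM}, or concentration for Markov chains together with metric entropy \cite{Pandit}.

We keep two ingredients of \cite{MRW}: the cone argument of \cite{NRWY}, and the comparison of quadratic forms through their largest entrywise difference (see also \cite{vdGB}). The devices that replace the other steps have precedents as well. Products of factors $1+\theta x_t$, combined with $\log(1+x)\ge x-x^2$, underlie the proof of the law of large numbers by Shafer and Vovk \cite[Chapter 3]{SV}. Henzi and Ziegel \cite[Proposition 3.4]{HZ} average such products over residue classes to test lagged forecasts, and splitting a dependent sum into residue classes goes back at least to Hoeffding \cite{Hoeffding}. Juditsky et al.\ \cite[Proposition 4.2]{JNXX} use first-order optimality and monotonicity for unpenalized estimators in similar models, leaving the curvature as a data-dependent quantity. Our contribution is to combine these devices and to add the dimension count.

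\subsection{Main Contributions}

\begin{itemize}
\item We prove the general bound of \cite{MRW} (Theorem~\ref{thm:main}) using calculus, linear algebra, the tower property and Markov's inequality. One expectation, computed exactly, does the work of the subsampling, the Azuma--Hoeffding inequality and the union bound.
\item Since all observations are used, our error bound has no factor of $p$, and $T$ need not be a multiple of $p$.
\item We observe that the eigenvalue assumption forces the number of basis functions to be at most $p$. This explains why that number does not appear in the sample size.
\end{itemize}

\subsection{Notation}

We write $a_{m.}$ for row $m$ of a matrix $A$ and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The Frobenius norm is $\|A\|_F$, and
\[
\|A\|_{2,1}^2=\sum_m\|a_{m.}\|_1^2,\qquad \|A\|_{1,1}=\sum_m\|a_{m.}\|_1 .
\]
Thus $\|A\|_F\le\|A\|_{2,1}\le\|A\|_{1,1}$. The dual of a norm $\|\cdot\|_\cR$ is $\|\cdot\|_{\cR^\ast}$, and $A_V$ is the orthogonal projection of $A$ onto a subspace $V$. Scalar functions act on vectors entrywise. Result numbers in citations refer to arXiv versions where these exist.

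\section{Model Formulation}

We work in the model of \cite{MRW}. The vector $X_t$ holds the $M$ counts for period $t$, and $\X_t$ is the history up to time $t$. Given $\X_t$, the entries of $X_{t+1}$ are independent, with
\begin{equation}\label{eq:model}
X_{t+1}\sim\mathrm{Poisson}\big(\exp(\nu+A^\ast g_t)\big),\qquad t\ge0 .
\end{equation}
The offset $\nu\in[\nu_{\min},\nu_{\max}]^M$ is known, and the covariate vector $g_t=g(\X_t)\in\reals^{MK}$ is defined below. Let $\mathcal A$ be the compact convex set of $M\times MK$ matrices in which the positive entries of each row sum to at most $a_{\max}$ and the negative entries sum to at least $-a_{\min}$. We assume $A^\ast\in\mathcal A$. The counts $X_t$ for $t\le0$ may be arbitrary; in \cite{MRW} they are zero.

\subsection{Saturation}

Fix a threshold $\tilde U\ge1$ and nonnegative basis functions $\phi_1,\dots,\phi_K$ with $\sum_{j\ge0}\phi_k[j]\le\tau$. Let $Y_t=\min(X_t,\tilde U)$ be the clipped counts, and set
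\begin{equation}\label{eq:g}
g_t=\Big(\sum_{j\ge0}\phi_k[j]\,Y_{t-j}\Big)_{k=1}^K .
\end{equation}
Put $U=\tau\tilde U$, $R_{\min}=e^{\nu_{\min}-a_{\min}U}$ and $R_{\max}=e^{\nu_{\max}+a_{\max}U}$. Then
\begin{equation}\label{eq:bounds}
\|g_t\|_\infty\le U\qquad\text{and}\qquad R_{\min}\le\exp(\nu+Ag_t)\le R_{\max}\quad\text{for all }A\in\mathcal A .
\end{equation}
The signs of the basis functions matter only through \eqref{eq:bounds}.

\subsection{Regularized optimization formulation}

For a norm $\|\cdot\|_\cR$ and a parameter $\lambda>0$, the estimator is any
\begin{equation}\label{eq:est}
\widehat A\in\argmin_{A\in\mathcal A}\ L(A)+\lambda\|A\|_\cR ,
\end{equation}
where
\[
L(A)=\frac1T\sum_{t=1}^T\sum_{m=1}^M\Big[e^{\nu_m+a_{m.}^\top g_t}-X_{t+1,m}\big(\nu_m+a_{m.}^\top g_t\big)\Big].
\]
The loss $L$ is convex, with gradient
\begin{equation}\label{eq:grad}
\nabla L(A)=\frac1T\sum_{t=1}^T\big(e^{\nu+Ag_t}-X_{t+1}\big)g_t^\top .
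\end{equation}

\section{Statistical learning bounds}

\subsection{Decomposable Regularizers}

Let $\cM\subseteq\Mbar$ be subspaces of $\reals^{M\times MK}$. Following \cite{NRWY}, we call $\|\cdot\|_\cR$ decomposable with respect to $(\cM,\Mbar^\perp)$ if
\[
\|A+B\|_\cR=\|A\|_\cR+\|B\|_\cR\qquad\text{whenever }A\in\cM,\ B\in\Mbar^\perp .
\]
The subspace $\cM$ expresses the structure of the network, such as its support, and is taken to contain $A^\ast$.

\subsection{Assumptions}

The four assumptions are those of \cite{MRW}. The first concerns the process.

\begin{assumption}[Restricted Eigenvalue]\label{as:re}
For some $\omega>0$ and some integer $p\ge1$, all eigenvalues of $\Sigma_t:=\E[g_tg_t^\top\mid\X_{t-p}]$ are almost surely at least $\omega$, for $1\le t\le T$.
\end{assumption}

The next two concern the regularizer.

\begin{assumption}[Subspace Compatibility]\label{as:comp}
Every $B\in\Mbar$ satisfies $\|B\|_\cR\le\Psi\|B\|_F$.
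\end{assumption}

\begin{assumption}[Cone Row Sparsity]\label{as:cone}
Every $B$ in the cone
\[
\mathcal B=\big\{B:\|B_{\Mbar^\perp}\|_\cR\le3\|B_{\Mbar}\|_\cR\big\}
\]
satisfies $\|B\|_{2,1}^2\le\mu\|B\|_F^2$.
\end{assumption}

The last is a condition on $\lambda$ and the observed data.

\begin{assumption}[Deviation Bound]\label{as:dev}
With $\epsilon_t=X_{t+1}-\exp(\nu+A^\ast g_t)$,
\[
\|\nabla L(A^\ast)\|_{\cR^\ast}=\Big\|\frac1T\sum_{t=1}^T\epsilon_tg_t^\top\Big\|_{\cR^\ast}\le\frac\lambda2 .
\]
\end{assumption}

\subsection{General result}

\begin{theorem}\label{thm:main}
Let $(X_t)$ follow \eqref{eq:model}, let $\|\cdot\|_\cR$ be decomposable with respect to $(\cM,\Mbar^\perp)$ with $A^\ast\in\cM$, and let Assumptions \ref{as:re}--\ref{as:cone} hold.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $0<\delta<1$ and
\begin{equation}\label{eq:T}
T\ge\frac{32\,p\,U^4\mu^2}{\omega^2}\,\log\frac{2pM^2K^2}{\delta}.
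\end{equation}
Then with probability at least $1-\delta$, for every $\lambda>0$ satisfying Assumption~\ref{as:dev}, every solution of \eqref{eq:est} obeys
\[
\|\widehat A-A^\ast\|_F^2\le\frac{36\,\Psi^2\lambda^2}{R_{\min}^2\,\omega^2}.
\]
\item For any $K$, the same conclusion holds with probability at least $1-2/M^2$ if
\[
T\ge\frac{128\,p^2U^4\mu^2\log M}{\omega^2}.
\]
\end{enumerate}
\end{theorem}

Part (b) is Theorem 3.1 of \cite{MRW}, with the factor $36p$ improved to $36$. On three points we read that theorem as its proof requires: the loss is divided by $T$, the matrix $A^\ast$ lies in $\cM$, and $\Psi$ is squared. The square appears at the end of the proof in \cite{MRW} but is missing from the printed statement. Section~\ref{sec:reg} shows that the bound is false without it.

\paragraph{Proof Overview}
The complete proof is in Appendix~\ref{app:main}.
\begin{itemize}
\item Differentiating the objective at $\widehat A$ in the direction of $A^\ast$ gives one inequality. It places the error in $\mathcal B$ and bounds its empirical quadratic form.
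\item A large entry of $\sum_t(g_tg_t^\top-\Sigma_t)$ would force a certain sum of mean-one products to be exponentially large. By Markov's inequality this is unlikely, and (a) follows.
\item Only $Mp$ counts arrive in $p$ steps, so $\Sigma_t$ has rank at most $Mp+1$. For $M\ge2$ this gives $K\le p$, and (b) follows.
\end{itemize}

\section{Examples}

We illustrate the theorem with one process and two regularizers. Nothing in this section is used in its proof.

\subsection{A Specific Point Process Model}\label{sec:arma}

\paragraph{Example: ARMA$(1,1)$ process}
Take $K=1$ and $\phi_1[j]=\alpha^j$ with $0\le\alpha<1$, so that $g_t=\alpha g_{t-1}+Y_t$. Given $\X_{t-1}$, the entries of $Y_t$ are independent. Hence, for $p=1$, the matrix $\Sigma_t$ dominates the diagonal matrix of their conditional variances. If $y$ and $y'$ are independent draws from the conditional law of one entry, then
\[
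\mathrm{Var}(y)=\tfrac12\E(y-y')^2\ge\mathbb P(y=0)\,\mathbb P(y\ge1)\ge e^{-R_{\max}}\big(1-e^{-R_{\min}}\big).
\]
Assumption~\ref{as:re} therefore holds with $p=1$ and this value of $\omega$, which does not depend on $M$.

\subsection{Regularization Examples}\label{sec:reg}

\paragraph{Example 1: Element-wise Sparsity}
For the $\ell_1$ penalty, Assumption~\ref{as:dev} follows from the Poisson moment generating function by a standard calculation (cf.\ \cite[Proposition 4.1]{JNXX}). This gives an explicit rate.

\begin{theorem}\label{thm:sparse}
Let $(X_t)$ follow \eqref{eq:model} and satisfy Assumption~\ref{as:re}, and let $A^\ast$ have $s\ge1$ nonzero entries. For $0<\delta<1$ put $\ell=\log(2pM^2K^2/\delta)$. Use the regularizer $\|\cdot\|_{1,1}$ with $\lambda=4U\sqrt{R_{\max}\ell/T}$. If $T\ge\ell\max\{2^{13}pU^4s^2/\omega^2,\ 1/R_{\max}\}$, then with probability at least $1-2\delta$,
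\[
\|\widehat A-A^\ast\|_F^2\le\frac{576\,U^2R_{\max}}{R_{\min}^2\,\omega^2}\cdot\frac{s\,\ell}{T}.
\]
\end{theorem}

The rate has one logarithm in place of the $\log^6(MT)$ of \cite[Theorem 4.4]{MRW}. The sample size stated there is linear in $s$, and we do not claim this. It rests on the value $\mu=4\sqrt s$, whereas Assumption~\ref{as:cone} involves squared norms and the calculation gives $\mu=16s$.

\paragraph{Example 2: A Rescaled Norm}
This example shows that $\Psi$ must be squared. Take the process of Section~\ref{sec:arma} with $M\ge2$ and $A^\ast\ne0$. Let $\cM=\Mbar=\reals^{M\times M}$, $\|\cdot\|_\cR=c\|\cdot\|_F$ and $\lambda=\lambda_0/c$, so that we may take $\Psi=c$ and $\mu=M$. Neither the estimator nor Assumption~\ref{as:dev} depends on $c$.

Fix $T$ as in Theorem~\ref{thm:main}(b). Choose $\lambda_0$ so large that, with probability greater than $1/2$, both $\nabla L(A^\ast)$ and $\nabla L(0)$ have Frobenius norm at most $\lambda_0/2$. On this event Assumption~\ref{as:dev} holds, and $\widehat A=0$ by convexity. The squared error is then $\|A^\ast\|_F^2>0$, while $\Psi\lambda^2=\lambda_0^2/c$ tends to zero as $c\to\infty$.

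\section{Conclusion}

The general error bound for saturated SEPPs follows from first-order optimality, one application of Markov's inequality and a dimension count. For fixed $\omega$ and $\lambda$, the conditioning lag affects the number of observations required but not the error bound. The proof of Theorem~\ref{thm:main} never uses the Poisson law of the counts, which enters only when the assumptions are verified.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Step 1: Optimality}
Let $\lambda$ satisfy Assumption~\ref{as:dev}. Put $\Delta=\widehat A-A^\ast$, $a=\|\Delta_{\Mbar}\|_\cR$ and $b=\|\Delta_{\Mbar^\perp}\|_\cR$. The triangle inequality and decomposability give $\|\widehat A\|_\cR\ge\|A^\ast\|_\cR+b-a$.

The segment from $\widehat A$ to $A^\ast$ lies in $\mathcal A$, so the objective has a nonnegative derivative at $\widehat A$ in the direction $-\Delta$. By convexity, the derivative of the norm in that direction is at most $\|A^\ast\|_\cR-\|\widehat A\|_\cR\le a-b$. Hence $\langle\nabla L(\widehat A),\Delta\rangle\le\lambda(a-b)$, and
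\begin{equation}\label{eq:opt}
\begin{split}
\frac{R_{\min}}{T}\sum_{t=1}^T\|\Delta g_t\|_2^2
&\le\langle\nabla L(\widehat A)-\nabla L(A^\ast),\Delta\rangle\\
&\le\lambda(a-b)+\frac\lambda2(a+b)=\frac\lambda2(3a-b).
\end{split}
\end{equation}
The first inequality uses \eqref{eq:grad}, \eqref{eq:bounds} and $(e^x-e^y)(x-y)\ge\min(e^x,e^y)(x-y)^2$. The second uses Assumption~\ref{as:dev} and $\|\Delta\|_\cR\le a+b$.

The left side of \eqref{eq:opt} is nonnegative, so $\Delta\in\mathcal B$. If $\mathcal B=\{0\}$ we are done. Otherwise Assumption~\ref{as:cone} forces $\mu\ge1$.

\paragraph{Step 2: One expectation}
Let
\[
D_t=\frac{g_tg_t^\top-\Sigma_t}{2U^2},\qquad\theta=\frac{\omega}{\sqrt{32}\,U^2\mu}.
\]
The entries of $D_t$ lie in $[-1,1]$, and $\theta<1/2$ because $\omega\le(\Sigma_t)_{11}\le U^2$. Define
\[
W=\sum_{i,j=1}^{MK}\ \sum_{\sigma=\pm1}\ \sum_{r=1}^p\ \prod_{\substack{1\le t\le T\\ t\equiv r\ (\mathrm{mod}\ p)}}\big(1+\sigma\theta D_{t,ij}\big).
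\]
The factor with index $t$ is positive and has conditional mean one given $\X_{t-p}$. The earlier factors of the same product are determined by $\X_{t-p}$. By the tower property each product has mean one, so $\E W=2pM^2K^2$. Condition \eqref{eq:T} says exactly that $\E W\le\delta e^{T\theta^2/p}$. By Markov's inequality, $W\le e^{T\theta^2/p}$ with probability at least $1-\delta$. We work on this event, which does not depend on $\lambda$.

\paragraph{Step 3: Part (a)}
Fix $i$, $j$ and $\sigma$. Each of the $p$ corresponding products is at most $W$, and together they contain every $t$ once. Since $x-x^2\le\log(1+x)$ for $|x|\le1/2$,
\[
\sigma\theta\sum_{t=1}^TD_{t,ij}-T\theta^2\le\sum_{t=1}^T\log\big(1+\sigma\theta D_{t,ij}\big)\le p\log W\le T\theta^2 .
\]
So every entry of $\frac1T\sum_t(g_tg_t^\top-\Sigma_t)$ has absolute value at most $4U^2\theta=\omega/(\sqrt2\,\mu)$. Apply this bound and Assumption~\ref{as:re} to each row of $\Delta$, and then use Assumption~\ref{as:cone}:
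\[
\frac1T\sum_{t=1}^T\|\Delta g_t\|_2^2\ge\omega\|\Delta\|_F^2-\frac{\omega}{\sqrt2\,\mu}\|\Delta\|_{2,1}^2\ge\frac\omega4\|\Delta\|_F^2 .
\]
Assumption~\ref{as:comp} gives $a\le\Psi\|\Delta\|_F$. Hence \eqref{eq:opt} yields $\frac14R_{\min}\omega\|\Delta\|_F^2\le\frac32\lambda\Psi\|\Delta\|_F$, which proves (a).

\paragraph{Step 4: Part (b)}
The claim is empty for $M=1$, so let $M\ge2$. By \eqref{eq:g} we can write $g_t=h+\Gamma y$, where $h$ is determined by $\X_{t-p}$, the matrix $\Gamma$ is deterministic, and $y\in\reals^{Mp}$ stacks $Y_{t-p+1},\dots,Y_t$. The range of $\Sigma_t$ therefore lies in the span of $h$ and the $Mp$ columns of $\Gamma$. Since $\Sigma_t$ is invertible, $MK\le Mp+1$, and so $K\le p\le M^{p-1}$. For $\delta=2/M^2$, the logarithm in \eqref{eq:T} equals $\log(pK^2M^4)\le4p\log M$. Thus (b) follows from (a). \qed

\subsection{Proof of Theorem \ref{thm:sparse}}

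Let $\cM=\Mbar$ consist of the matrices that vanish off the support of $A^\ast$. By Cauchy--Schwarz we may take $\Psi=\sqrt s$. Every $B\in\mathcal B$ satisfies $\|B\|_{2,1}\le\|B\|_{1,1}\le4\sqrt s\,\|B\|_F$, so we may take $\mu=16s$. With this value, \eqref{eq:T} holds.

Put $\gamma=\sqrt{\ell/(R_{\max}T)}\le1$. Fix $m$, $j$ and a sign, and let $u_t=\pm\gamma g_{t,j}/U$. Since $0\le e^u-1-u\le u^2$ for $|u|\le1$,
\[
\E\big[e^{u_t\epsilon_{t,m}}\mid\X_t\big]\le\exp\big(R_{\max}(e^{u_t}-1-u_t)\big)\le e^{\ell/T}.
\]
The tower property and Markov's inequality give $\mathbb P(\sum_tu_t\epsilon_{t,m}>2\ell)\le e^{-\ell}$. There are $2M^2K$ choices of $m$, $j$ and the sign. So with probability at least $1-\delta$, every entry of $\nabla L(A^\ast)$ has absolute value at most $2U\ell/(\gamma T)=\lambda/2$. This is Assumption~\ref{as:dev}, and Theorem~\ref{thm:main}(a) completes the proof. \qed

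\end{document}
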